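\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\def\RR{{\mathbb R}}\def\EE{{\mathbb E}}\def\OO{{\mathbb O}}
\def\SC{\Sigma_{\rm C}}\def\ST{\Sigma_{\rm T}}
\def\PC{\Psi_{\rm C}}\def\PT{\Psi_{\rm T}}
\def\cH{{\cal H}}\def\cK{{\cal K}}\def\cM{{\cal M}}\def\cB{{\cal B}}
\def\cT{{\cal T}}\def\cL{{\cal L}}\def\cQ{{\cal Q}}\def\cC{{\cal C}}
\def\cP{{\cal P}}\def\cV{{\cal V}}\def\cR{{\cal R}}\def\cF{{\cal F}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\fro[1]{\|#1\|_{\rm F}}

\begin{document}
\title{The Exact Optimal Risk for Weak Factor Loadings\\ via Doubly Weighted PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
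\maketitle

\begin{abstract}
Serial dependence in the factors can be used to improve on principal component analysis (PCA) when the factors are weak. We determine exactly how far this improvement can go. We consider a Gaussian approximate factor model with a fixed number of stationary factors of bounded strength, separable noise that is stationary in time, and $N/T\to c\in(0,\infty)$. The cross-sectional noise covariance is any matrix with eigenvalues bounded above and below, aligned with the loadings in any way. For each such model we derive an explicit asymptotic lower bound on the risk of estimating the loading space. It applies to every rotation-equivariant estimator, and to every estimator in the minimax sense over rotations. Under an identification condition on the factor dynamics, we show that one procedure attains the bound as its resolution increases, knowing only the number of factors. The procedure combines temporal weights with weights on the sample eigenvalues. Under the same condition and with serially uncorrelated noise, PCA is strictly suboptimal whenever any part of the loading space can be recovered.
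\end{abstract}

\section{Introduction}\label{sec:intro}
Factor analysis describes a panel of $N$ series, observed over $T$ periods, through a few common sources of variation. We study the approximate factor model
\begin{equation}\label{model}
X=LF^\top+\SC^{1/2}G\,\ST^{1/2},
\end{equation}
with loadings $L\in\RR^{N\times r}$, factors $F=[f_1,\ldots,f_T]^\top$, and a matrix $G$ of independent standard normal entries. The covariances $\SC$ and $\ST$ are unknown. The target is the column space of $L$, with orthonormal basis $U$.

When $L^\top L$ stays bounded and $N$ is comparable to $T$, PCA is inconsistent \cite{Ona}. PCA also ignores the order of the observations. Lyu and Yuan \cite{LY} use that order by taking the leading eigenvectors of $XQX^\top$ for a temporal weight $Q$, and show that a suitable $Q$ removes the bias due to $\SC$. Their error bounds hold up to constants, so they cannot rank methods in the regime above, where the errors themselves are of constant order. Their cross-validation guarantee compares two sets of candidate weights and leaves optimal adaptation open. Two basic questions remain. Given the noise and the factor dynamics, what is the smallest error that can be achieved, by weighted PCA or by anything else? Can it be achieved when neither is known?

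We answer both for the Gaussian model with $N/T\to c$. Since $\SC$ is unstructured, no coordinate system of $\RR^N$ is special, and we measure difficulty by the minimax risk over the orbit $\{(OL,O\SC O^\top):O\in\OO_N\}$. This benchmark is specific to the model at hand. A competitor may know the eigenvalues of $\SC$, the alignment of $L$ with its eigenspaces, $\ST$, and the law of the factors. Our contributions are as follows.
\begin{itemize}
\item \emph{Theory.} We give an explicit asymptotic lower bound $\cR_*$ on this risk for every fixed $r$ and every $c\in(0,\infty)$ (Theorem \ref{thm:lower}). The factors may be dynamically coupled, and $\SC$ may have spikes of its own.
\item \emph{Methodology and adaptivity.} We construct \emph{doubly weighted PCA} (DWPCA), whose inputs are $X$, $r$ and a resolution $m$. If no combination of the factors is dynamically indistinguishable from noise, its limiting risk tends to $\cR_*$ as $m\to\infty$ (Theorem \ref{thm:upper}).
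\item \emph{Comparison with PCA.} Under the same condition and $\ST=I$, PCA is strictly suboptimal whenever $\cR_*$ is nontrivial (Corollary \ref{cor:pca}).
\end{itemize}

Autocovariance methods \cite{LYB} and their phase transitions \cite{LWY} concern particular estimators. HeteroPCA \cite{ZCW} and its time series version \cite{ZC} need a diagonal or sparse $\SC$. Exact Bayes risks are known for one signal with a correlated prior in white noise \cite{Aub}, and for one signal in separable noise with both covariances known \cite{ZM}. With $T\asymp N$, an unstructured $\SC$ cannot be estimated consistently, so it cannot simply be plugged into those results.

The closest work in technique concerns one signal with independent entries in rotationally invariant noise. Building on \cite{BCMS} and on orthogonal message passing \cite{MP}, Dudeja, Liu and Ma \cite{DLM} alternate trace-free functions of the data matrix with entrywise denoisers, and prove optimality among a class of iterative algorithms. See \cite{CLM} for rectangular matrices, and \cite{CSB} for the replica prediction of the Bayes risk. We borrow from this work the use of trace-free filters and of the spectral measure in the signal direction. Our fixed point equation and optimal spectral filter are matrix analogues of theirs, and are related to nonlinear shrinkage \cite{LP}. What we add is a rigorous lower bound over all estimators when $\SC$ is unknown, and a procedure that reaches it with no knowledge of the model and no informative starting point.

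Section \ref{sec:main} presents the bound and the estimator, and Section \ref{sec:ex} draws consequences. All proofs are in the Supplementary Material.

\paragraph{Notation.} $\OO_{N,r}$ is the set of $N\times r$ matrices with orthonormal columns, and $\OO_N=\OO_{N,N}$. We write $\|\cdot\|$ for Euclidean and operator norms, and $K$ for constants that do not depend on $T$. The measure $d\omega$ on frequencies has total mass one. For tuples of vectors $y=(y_i)$ and $y'=(y'_j)$, $\ip{y}{y'}$ is the matrix of inner products. Operators on $\RR^N$ or $\RR^T$ act on each member of a tuple, and small matrices act on the tuple index. A matrix such as $L$ is also read as the tuple of its columns. $D$ is the cyclic shift on $\RR^T$, $(Dy)_t=y_{t-1}$. For $a(\omega)=\sum_ja_je^{-ij\omega}$ we write $a(D)=\sum_ja_j\otimes D^j$.

\section{Doubly Weighted PCA and Subspace Estimation}\label{sec:main}
Throughout, $r$ is fixed and $N/T\to c\in(0,\infty)$.

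\begin{assumption}\label{as:time}
$\ST$ is the Toeplitz covariance matrix of a continuous positive spectral density $g$ with $\int g\,d\omega=1$. The process $(f_t)$ is centered, stationary, Gaussian and independent of $G$, with a continuous positive definite spectral density matrix $gH$.
\end{assumption}
Thus $H$ is the spectrum of the factors relative to that of the noise. A linear change of the factors, which leaves $U$ unchanged, lets us take $\int H\,d\omega=I_r$.

\begin{assumption}\label{as:cross}
The eigenvalues of $\SC$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\mu_0$. There is an $r\times r$ matrix measure $\nu_0$ such that $L^\top p(\SC)L\to\int p\,d\nu_0$ for every polynomial $p$. The matrix $M:=\lim L^\top L$ is positive definite.
\end{assumption}
If the singular values of $\SC$ and $L$ are bounded above and below, these limits always exist along subsequences.

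\begin{assumption}\label{as:id}
There is no nonzero $v\in\RR^r$ with $H(\omega)v=v$ for all $\omega$.
\end{assumption}
For such a $v$, the combination $v^\top f_t$ would have the dynamics of the noise and be independent of the remaining factors. It could then be absorbed into $\SC$.

\subsection{The Optimal Risk}
Let $\mu$ be the limiting eigenvalue distribution of the $T\times T$ matrix $G^\top\SC G/T$. It has a continuous density on $(0,\infty)$ \cite{SC}, and its Stieltjes transform $s(z)$ is the solution in the upper half plane of $z=-1/s+c\int t(1+ts)^{-1}d\mu_0(t)$. Put $\Delta(z)=s\int(1+ts)^{-1}d\nu_0(t)$ and define symmetric matrix measures $\nu$ and $\kappa$ by
\begin{equation}\label{eq:stieltjes}
\int\frac{d\nu(x)}{x-z}=s(I+\Delta)^{-1},\qquad \int\frac{d\kappa(x)}{x-z}=I-(I+\Delta)^{-1}.
\end{equation}
They record how the factors and loadings spread over the singular vectors of the data (Lemma \ref{lem:measures}). Write
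\[
d\nu=\varphi\,d\mu+d\nu_{\rm s},\qquad d\kappa=x\,k(x)\,d\nu,
\]
with $\nu_{\rm s}$ singular with respect to $\mu$. Set $\psi=\varphi^{-1}$ $\mu$-a.e.\ and $\psi=0$ $\nu_{\rm s}$-a.e. For $r\times r$ matrices $\Gamma\succeq0$, define
\[
\PT(\Gamma)=\Big[\int(H^{-1}+\Gamma)^{-1}d\omega\Big]^{-1}-\Gamma-I,\qquad
\PC(\Gamma)=\Big[\int(\psi+\Gamma)^{-1}d\mu\Big]^{-1}-\Gamma-I.
\]
The equation $\Gamma=\PT(\PC(\Gamma))$ has a largest solution $\Gamma_*\succeq0$, which is found by iterating from a large multiple of $I$ (Lemma \ref{lem:fixed}). Finally, let
\begin{equation}\label{eq:risk}
R(\Gamma)=\int x\,k\,\big[d\nu-(\psi+\Gamma)^{-1}d\mu\big]\,k^\top,\qquad
\cR_*=r-\Tr\big(M^{-1}R(\Gamma_*)\big).
\end{equation}
Our loss is $\ell(\hat U,U)=\frac12\fro{\hat U\hat U^\top-UU^\top}^2=r-\fro{\hat U^\top U}^2$. Let $\EE_O$ denote expectation when $(L,\SC)$ is replaced by $(OL,O\SC O^\top)$.

\begin{theorem}\label{thm:lower}
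Suppose that Assumptions \ref{as:time} and \ref{as:cross} hold. Fix $r'\ge1$, and let $\hat U\in\OO_{N,r'}$ be any estimator, which may depend on every feature of the model except $O$. Then, with $dO$ the Haar probability measure,
\[
\limsup_{T\to\infty}\int\EE_O\fro{\hat U^\top OU}^2\,dO\le\Tr\big(M^{-1}R(\Gamma_*)\big).
\]
In particular, for $r'=r$, $\ \liminf_T\sup_O\EE_O\,\ell(\hat U,OU)\ge\cR_*$.
\end{theorem}

An estimator is \emph{rotation-equivariant} if replacing $X$ by $OX$ rotates the estimated space by $O$. Its risk does not depend on $O$, so the bound holds at the true parameter. This covers PCA, the autocovariance method of \cite{LYB}, and weighted PCA with any deterministic $Q$, including an oracle choice. Since $r'$ is arbitrary, we may also apply the theorem to the joint span of finitely many such estimators. It therefore covers every rule for selecting from a fixed finite grid of weights. It does not restrict, at a given parameter, methods that use known coordinate structure such as sparsity.

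\subsection{Adaptivity}
DWPCA pairs a temporal filter $a$ with a filter $b$ of the sample eigenvalues. Both are matrix valued and have mean zero. Noise alone cannot push an eigenvalue of their product beyond a computable radius $\rho$. The invariant subspace outside that radius has a useful property: it lets us estimate, from the data alone, the inner products needed to regress the unknown loadings on a dictionary.

\begin{algo}[DWPCA]\label{alg}
\emph{Input:} the data $X$, the rank $r$ and a resolution $m\ge1$.
\begin{enumerate}
\item Compute the pooled autocorrelations $\sum_{i,t}X_{it}X_{i,t+j}/\fro{X}^2$. Let $\hat g$ be their Fej\'er sum of order $\lfloor T^{1/4}\rfloor$, with Toeplitz matrix $\hat\Sigma_{\rm T}$. Put $\hat Z=T^{-1/2}X\hat\Sigma_{\rm T}^{-1/2}$ and $\hat A=\hat Z^\top\hat Z$. Let $\hat\mu$ be the eigenvalue distribution of $\hat A$, with moments $\hat\tau_j$.
\item Consider all pairs
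\[
a(\omega)=\sum_{0<|j|\le m}a_je^{-ij\omega},\qquad b(x)=\sum_{j=1}^mb_j(x^j-\hat\tau_j),
\]
whose $r\times r$ coefficients have entries in $2^{-m}{\mathbb Z}\cap[-2^m,2^m]$. For each pair put $\hat\rho=\|\int aa^*d\omega\|^{1/2}\|\int bb^\top d\hat\mu\|^{1/2}$. The operator $a(D)b(\hat A)$ acts on $r$-tuples of vectors in $\RR^T$. Take an orthonormal basis of its real invariant subspace for the eigenvalues with $|\lambda|>\hat\rho+1/m$. Let $y_1,\ldots,y_p$ list the members of all these basis tuples, over all pairs.
\item Let $\hat q_j(x)=\sum_{i=0}^{j-1}\hat\tau_{j-1-i}x^i$. Form $V\in\RR^{N\times mp}$ and $J\in\RR^{mp\times p}$ by
\[
V_{\cdot,(j,i)}=\hat Z\hat q_j(\hat A)y_i,\qquad J_{(j,i),i'}=y_i^\top(\hat A^j-\hat\tau_jI)y_{i'},\qquad j\le m.
\]
\end{enumerate}
\emph{Output:} the leading $r$ left singular vectors $\hat U_m$ of $V(V^\top V+I/m)^{-1}J$, completed arbitrarily if needed.
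\end{algo}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:time}--\ref{as:id} hold. Then
\[
\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \sup_{O\in\OO_N}\EE_O\,\ell(\hat U_m,OU)=\cR_* .
\]
\end{theorem}

Under these assumptions $\cR_*$ is therefore the exact asymptotic minimax risk on every orbit, and there is no first-order cost for not knowing $\mu_0$, $\nu_0$, $g$ or $H$.

\begin{remark}[Scope]
The resolution involves no trade-off in the limit: for any model and any tolerance, every sufficiently large $m$ will do. For fixed $m$ the algorithm needs a bounded number of matrix decompositions. That number grows very fast with $m$, so the procedure establishes attainability and is not a tuned implementation. We prove no rate of convergence, and we do not treat non-Gaussian or nonseparable noise.
\end{remark}

\section{Comparison with PCA and Examples}\label{sec:ex}
The matrix $R(0)=\int x\,k\,d\nu_{\rm s}\,k^\top$ bounds what individual sample eigenvectors can capture. The remainder $R(\Gamma_*)-R(0)$ is spread over the bulk of the spectrum, and it is the factor dynamics that make it accessible.

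\begin{corollary}\label{cor:pca}
Suppose that Assumptions \ref{as:time}--\ref{as:id} hold and $\ST=I$. Then the PCA estimator satisfies $\liminf_T\EE\,\ell(\hat U^{\rm PC},U)\ge r-\Tr(M^{-1}R(0))$. The right side is strictly larger than $\cR_*$ whenever $\cR_*<r$.
\end{corollary}

For one factor, let $\chi^2(\nu|\mu)=\int(\varphi-1)^2d\mu$ if $\nu_{\rm s}=0$, and $\chi^2(\nu|\mu)=\infty$ otherwise.

\begin{corollary}\label{cor:one}
Suppose that Assumptions \ref{as:time}--\ref{as:id} hold and $r=1$. Then $\cR_*<1$ if and only if
\[
\chi^2(\nu|\mu)\int(H-1)^2d\omega>1.
\]
\end{corollary}

\begin{exmp}[Isotropic Noise]
Let $r=1$, $\SC=I$ and $M=\lambda^2$. Then \eqref{eq:stieltjes} gives $\psi(x)=1+\lambda^2-\lambda^2x/(c+\lambda^2)$, and $\chi^2(\nu|\mu)=\lambda^4/(c-\lambda^4)$ below the PCA threshold $\lambda^4=c$. Recovery is possible exactly when $\lambda^4\int H^2d\omega>c$. This agrees with the known-covariance threshold of \cite{ZM}.
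\end{exmp}

\begin{exmp}[General Noise]
Let $r=1$ and $M=\lambda^2$. The means of $\nu$ and $\mu$ differ by $\lambda^2$, and $\mu$ has variance $c\int t^2d\mu_0$. By the Cauchy--Schwarz inequality, DWPCA with large $m$ has nontrivial accuracy as soon as
\[
\lambda^4\int(H-1)^2d\omega>\lim\Tr(\SC^2)/T .
\]
The condition does not involve the alignment of $L$ with $\SC$. It is unaffected by finitely many bounded noise spikes, even ones far stronger than the factor.
\end{exmp}

\appendix
\section*{\LARGE Supplementary Material}

\section{Summary}
For the lower bound we draw $O$ from Haar measure and identify vectors with which no estimator can correlate. The main step reveals the factors to the statistician and shows that nonlinear shrinkage then leaves nothing to be learned. It rests on a commutator identity for the posterior, which follows from convexity and invariance. A Cram\'er--Rao type calculation then accounts for the factors being unknown.

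For the upper bound we show that the vectors retained by the algorithm split into a factor part and a remainder that behaves like independent noise. One pair of filters has an outlying eigenvector of signal-to-noise ratio $\Gamma_*$, and the final regression extracts its information without having to identify that pair.

We use three published results.
\begin{enumerate}
\item[(F1)] \cite{RM} Let $S_0=T^{-1}\SC^{1/2}\tilde G\tilde G^\top\SC^{1/2}$ with $\tilde G$ an $N\times(T-r)$ standard Gaussian matrix. For $\operatorname{Im}z>0$ and deterministic $B$ of bounded nuclear norm, $\Tr B[(S_0-z)^{-1}+z^{-1}(I+s\SC)^{-1}]\to0$ in probability.
\item[(F2)] \cite{Voi,BMS} Let $w_1,w_2$ be self-adjoint $r\times r$ matrices over two free subalgebras of a tracial von Neumann algebra. Let $\mathsf E_j$ and $\mathsf E$ be the conditional expectations onto matrices over the $j$th subalgebra and onto constant matrices. For $\operatorname{Im}z>0$ there are constant matrices $\Omega_1,\Omega_2$ with $\mathsf E_j(z+w_1+w_2)^{-1}=(\Omega_j+w_j)^{-1}$ and $\Omega_1+\Omega_2=zI+[\mathsf E(z+w_1+w_2)^{-1}]^{-1}$.
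\item[(F3)] \cite[Section 4.2]{FSW} Fix $\delta>0$ and a self-adjoint polynomial in a GOE matrix and deterministic matrices of bounded norm. With probability tending to one, its spectrum lies within $\delta$ of the spectrum obtained by replacing the GOE matrix with a semicircular element free from the deterministic matrices.
\end{enumerate}

\section{Useful Lemmas and Additional Notation}
Write $\Sigma=\SC$ and $\Theta=\lim L^\top\Sigma^{-1}L$. Let $e$ be the tuple of columns of $T^{-1/2}\ST^{-1/2}F$, and put
\begin{gather*}
Z=T^{-1/2}X\ST^{-1/2}=\sum_iL_ie_i^\top+T^{-1/2}\Sigma^{1/2}G,\qquad A=Z^\top Z,\qquad S=ZZ^\top,\\
u=Ze,\qquad \zeta=e-T^{-1/2}G^\top\Sigma^{-1/2}L=(I+L^\top\Sigma^{-1}L)e-Z^\top\Sigma^{-1}L .
\end{gather*}
The tuple $e$ is Gaussian with covariance $\mathbf H/T$, where the eigenvalues of $\mathbf H$ are bounded above and below. The asymptotic equivalence of Toeplitz and circulant matrices \cite{Gray} gives $\fro{\mathbf H-H(D)}^2=o(T)$. Hence $\ip{a(D)e}{a'(D)e}\to\int aHa'^*d\omega$ in probability, and in particular $\ip ee\to I$.

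We also have
\begin{equation}\label{eq:white}
\|\hat Z-Z\|=o_p(1).
\end{equation}
Indeed, the noise contribution to $\sum_{i,t}X_{it}X_{i,t+j}$ has mean $(T-j)[\ST]_{1,1+j}\Tr\Sigma$ and standard deviation $O(T)$, uniformly in $j$. The other contributions are $O(T)$ in mean absolute value. So $\hat g$ is uniformly within $O_p(T^{-1/2})$ of the Fej\'er sum of $g$, and $\|\hat\Sigma_{\rm T}-\ST\|\le\sup|\hat g-g|=o_p(1)$.

\begin{lemma}\label{lem:measures}
For every polynomial $p$, in probability,
\begin{gather*}
\ip{p(A)e}{e}\to\int p\,d\nu,\qquad \ip{L}{Zp(A)e}\to\int p\,d\kappa,\\
\ip{p(A)\zeta}{\zeta}\to(I+\Theta)\int p\,d\mu,\qquad \ip{p(A)\zeta}{e}\to I\int p\,d\mu .
\end{gather*}
All forms in $p(S)$ among $L$, $\Sigma^{-1}L$ and $u$ also have constant limits. Moreover $\psi\preceq I+\Theta$, and
\begin{equation}\label{eq:stein}
\int p\,d(\nu-\mu I)=\int\partial p\,d\kappa,\qquad \partial p(x):=\int\frac{p(x)-p(x')}{x-x'}\,d\mu(x').
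\end{equation}
\end{lemma}
\begin{proof}
Orthonormalizing $e$ changes $Z$ by $o_p(1)$, so assume $\ip ee=I$. Then $S=S_0+uu^\top$ with $S_0$ as in (F1). The columns of $u-L$ are independent $N(0,\Sigma/T)$ vectors, independent of $S_0$. With $R_0=(S_0-z)^{-1}$, (F1) gives
\[
I+u^\top R_0u\to-(I+\Delta)/(zs),\qquad L^\top R_0u\to-\Delta/(zs).
\]
The Schur and Woodbury formulas read
\[
\ip{(A-z)^{-1}e}{e}=-z^{-1}(I+u^\top R_0u)^{-1},\qquad L^\top(S-z)^{-1}u=L^\top R_0u\,(I+u^\top R_0u)^{-1}.
\]
This yields \eqref{eq:stieltjes}, and the other forms in $S$ converge for the same reason. For $p(x)=(x-z)^{-1}$ we have $\partial p=-sp$, so \eqref{eq:stein} follows from \eqref{eq:stieltjes} on expanding in $1/z$.

By rotation invariance of $G$, the law of the forms in $p(A)$ among $e$ and $\zeta$ depends on $e$ only through $\ip ee$. We may therefore compute their limits when $e$ has independent $N(0,1/T)$ entries. In that case $\zeta$ is Gaussian and uncorrelated with $Z$, hence independent of it. Its $T$ coordinates are independent with covariance $(I+\Theta+o(1))/T$, and $e=(I+\Theta+o(1))^{-1}(Z^\top\Sigma^{-1}L+\zeta)$. This gives the last two limits and $\nu\succeq(I+\Theta)^{-1}\mu$.
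\end{proof}

The joint limiting spectral measure of $(L,u)$ under $S$ is positive semidefinite, with cross block $\kappa$ and lower block $x\,d\nu$. Hence the density $k$ exists and $\int x\,k\,d\nu\,k^\top\preceq M$.

\begin{lemma}\label{lem:fixed}
The maps $\PT$ and $\PC$ are monotone, concave and bounded above, and they map the positive semidefinite cone continuously into itself. Monotonicity and the bound extend to Hermitian $\Gamma$ for which $H^{-1}+\Gamma$, respectively $\psi+\Gamma$, is uniformly positive definite. For large $K$, the iterates of $\PT\circ\PC$ from $KI$ decrease to the largest fixed point $\Gamma_*$.

Let $\cV$ and $\cV'$ be the ranges of $\Gamma_*$ and of $\Gamma_*':=\PC(\Gamma_*)$. Then
\begin{equation}\label{eq:kernel}
\nu_{\rm s}v=0\quad\text{and}\quad\Gamma_*(\nu-\mu I)v=0\qquad\text{for all }v\perp\cV'.
\end{equation}
Under Assumption \ref{as:id}, $\cV'=M\cV$.
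\end{lemma}
\begin{proof}
The minimum of $\int\beta^*(\psi+\Gamma)\beta\,d\mu$ subject to $\int\beta\,d\mu=v$ is attained and equals $v^*[\int(\psi+\Gamma)^{-1}d\mu]^{-1}v$. Since $\nu(\RR)=I$, rearranging gives
\[
v^*\PC(\Gamma)v=v^*\nu_{\rm s}(\RR)v+\min_{\int\beta d\mu=v}\int\big[(\beta-\varphi v)^*\psi(\beta-\varphi v)+(\beta-v)^*\Gamma(\beta-v)\big]d\mu .
\]
The same holds for $\PT$, with $H$ in place of $\varphi$ and no singular term. Positivity, monotonicity and concavity follow, and $\beta=v$ gives the upper bound. Continuity follows by dominated convergence. The claim on iterates is then immediate.

If $v\perp\cV'$, all three terms vanish at $\Gamma=\Gamma_*$, which is \eqref{eq:kernel}. Taking $p(x)=x$ in \eqref{eq:stein} gives $\Gamma_*Mv=0$, so $M\cV\subset\cV'$. In the same way, $\Gamma'_*(H-I)v=0$ for all $v\perp\cV$. Now let $w\in\cV'\cap\cV^\perp$. Since $H$ is Hermitian, $(H-I)w$ is orthogonal both to $\cV^\perp$ and to $\cV'\supset M\cV$. It therefore vanishes, because $M\succ0$. Assumption \ref{as:id} forces $w=0$, so $\dim\cV'\le\dim\cV$.
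\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
Let $O$ be Haar distributed, and now write $(L,\Sigma)$ for the rotated pair. Take all limits along a free ultrafilter that realizes the limit superior in the theorem.

Consider sequences $w=(w_T)$ of random vectors in $\RR^N\oplus\RR^T$ whose norms have bounded moments of every order. Let $\cH$ be the Hilbert space they generate under the inner product $\lim\EE\,w_T^\top w'_T$. Since $\|Z\|$ has Gaussian tails at rate $T$ above a constant, $Z$, $Z^\top$ and $D$ define bounded operators on $\cH$. The limits in Lemma \ref{lem:measures} are spectral measures in $\cH$.

For a sequence of $\sigma$-fields $\cF$, put $\|w\|_\cF^2=\sup_v\lim\EE(v_T^\top w_T)^2$, the supremum being over $\cF$-measurable sequences with $\|v_T\|\le1$. This seminorm is at most $\|w\|$, so it extends to $\cH$. We call $w$ \emph{hidden from} $\cF$ if $\|w\|_\cF=0$. Hidden vectors form a closed subspace, orthogonal to every $\cF$-measurable sequence. If $X$ is $\cF$-measurable, this subspace is invariant under $Z$, $Z^\top$ and $D^{\pm1}$, and hence under bounded Borel functions of $A$ and $S$.

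\subsection{What Remains Hidden When the Factors Are Revealed}
\begin{lemma}\label{lem:sort}
Let $\Omega$ and $S$ be positive semidefinite, and let $d_0=\Tr(\Omega S)-\min_{O\in\OO_N}\Tr(\Omega O^\top SO)$. In an eigenbasis of $S$, with eigenvalues $x_i$, we have $\sum_{i,j}|x_i-x_j|\Omega_{ij}^2\le4\|\Omega\|d_0$.
\end{lemma}
\begin{proof}
Let $P=1\{S>t\}$ have rank $l$, and let $d(t)$ be $\Tr(P\Omega)$ minus the sum of the $l$ smallest eigenvalues of $\Omega$. Then $d_0=\int_0^\infty d(t)\,dt$. Choose $\theta\in[0,\|\Omega\|]$ between those $l$ eigenvalues and the rest, and split $\Omega-\theta I=\Omega_+-\Omega_-$ into positive and negative parts. Then $d(t)=\Tr(P\Omega_+)+\Tr(P^\perp\Omega_-)$, so
\[
\fro{P\Omega P^\perp}^2\le2\fro{P\Omega_+}^2+2\fro{\Omega_-P^\perp}^2\le2\|\Omega\|d(t).
\]
Integrating over $t$ proves the claim.
\end{proof}

Let $\tilde\mu$ be the limit of $T^{-1}\sum_i\delta_{x_i}$, the sum being over the eigenvalues of $S$. It agrees with $\mu$ on $(0,\infty)$. Let $\cK\subset\cH$ be the closed $S$-invariant subspace generated by $u$. Put $W=[L,\Sigma^{-1}L]$ and $\tilde W=(I-P_\cK)W$.

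\begin{lemma}\label{lem:reveal}
The spectral component of $\tilde W$ under $S$ that is absolutely continuous with respect to $\tilde\mu$ is hidden from $(X,F)$.
\end{lemma}
\begin{proof}
We add weak side information, a standard device in Bayesian matrix estimation \cite{LM}. Fix $\delta\in(0,1)$ and observe also $W_\delta=\delta W+\Xi$, where $\Xi$ is independent of everything else and has independent $N(0,1/T)$ entries. Let $\mathsf E$ be conditional expectation given $(X,F,W_\delta)$. On $\cH$ it is an orthogonal projection that commutes with $S$. It fixes the closed $S$-invariant subspace $\cK_\delta$ generated by $u$ and $W_\delta$. Put $\bar W=\mathsf EW$ and $\bar\Omega=\mathsf E\Sigma^{-1}$.

\emph{Step 1: a commutator bound.} With $B=[0,u]+\delta W_\delta$, the posterior density of $O$ is proportional to
\[
\exp\big\{T\big[-\tfrac12\Tr(\Sigma^{-1}S)+\Tr(W^\top B)\big]\big\}.
\]
Its log normalizing constant is a convex function of $(S,B)$ with gradient $T(-\bar\Omega/2,\bar W)$. It is unchanged under $(S,B)\mapsto(O'^\top SO',O'^\top B)$ for $O'\in\OO_N$. By the tangent inequality, the function
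\[
O'\mapsto-\tfrac12\Tr(\bar\Omega O'^\top SO')+\Tr(\bar W^\top O'^\top B)
\]
is maximized at $O'=I$. The first-order condition is
\[
\bar\Omega S-S\bar\Omega=\bar WB^\top-B\bar W^\top=:\mathsf C .
\]
Global maximality shows that Lemma \ref{lem:sort} applies with $d_0\le4\fro{\bar W}\fro B$. Let $\gamma_\epsilon(x,x')=(|x-x'|+\epsilon)^{-1}$. Since $|\mathsf C_{ij}|=|x_i-x_j||\bar\Omega_{ij}|$ in an eigenbasis of $S$, we obtain, uniformly in $\epsilon>0$,
\begin{equation}\label{eq:comm}
\sum_{i,j}\gamma_\epsilon(x_i,x_j)\mathsf C_{ij}^2\le K\fro B .
\end{equation}

\emph{Step 2: testing the commutator.} Let $\cH_0$ be the closed $S$-invariant subspace generated by $W$, $u$ and $\Xi$. All forms in polynomials of $S$ among these generators converge to constants. Fix a column index $l$, let $\xi=\Xi_l$, and let $h\in\cH_0$ be orthogonal to $\cK_\delta$. We claim that, with $I_\epsilon(x)=\int\gamma_\epsilon(x,x')d\tilde\mu(x')$,
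\begin{equation}\label{eq:test}
\delta\,|\ip{I_\epsilon(S)h}{\bar W_l}|\le K\ip{I_\epsilon(S)h}{h}^{1/2}.
\end{equation}
For any vector $h$, \eqref{eq:comm} and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{i,j}\gamma_\epsilon(x_i,x_j)\mathsf C_{ij}h_i\xi_j\Big|^2\le K\fro B\sum_{i,j}\gamma_\epsilon(x_i,x_j)h_i^2\xi_j^2 .
\]
For fixed $\epsilon$, both sums are continuous in $h$ and in the supremum norm of the kernel. We may thus approximate $h$ by polynomials in $S$ applied to the generators, and $\gamma_\epsilon$ by sums of products $p(x)p'(x')$ of polynomials. For one such product the left sum is
\[
h^\top p(S)\bar W\cdot B^\top p'(S)\xi-h^\top p(S)B\cdot\bar W^\top p'(S)\xi .
\]
Here $B^\top p'(S)\xi$ converges to $\delta\int p'd\tilde\mu$ times the $l$th unit vector. The factor $h^\top p(S)B$ converges to a constant, which tends to zero with the approximation error because $h\perp\cK_\delta$. Finally $\xi^\top p'(S)\xi\to\int p'd\tilde\mu$. Taking expectations proves \eqref{eq:test}.

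Apply \eqref{eq:test} to $I_\epsilon(S)^{-1}h$, which is also orthogonal to $\cK_\delta$. This gives $\delta|\ip h{\bar W_l}|\le K\ip{I_\epsilon(S)^{-1}h}{h}^{1/2}$. Like any finite measure, $\tilde\mu$ satisfies $\liminf_{t\downarrow0}\tilde\mu[x-t,x+t]/t>0$ for $\tilde\mu$-a.e.\ $x$. At such $x$, $I_\epsilon(x)\uparrow\infty$ as $\epsilon\downarrow0$. Therefore
\begin{equation}\label{eq:orth}
\ip h{\bar W_l}=0\quad\text{whenever $h\in\cH_0\ominus\cK_\delta$ is absolutely continuous.}
\end{equation}

\emph{Step 3: removing the side information.} Let $\chi$ be the indicator of a Borel set on which the spectral measure of $\tilde W$ is at most $K_1\tilde\mu I$. Such sets exhaust the absolutely continuous part, so it suffices to show that $h=\chi(S)\tilde W_l$ is hidden. The vector
\[
h_0=(I-P_{\cK_\delta})h=\chi(S)(W_l-P_{\cK_\delta}W_l)
\]
is absolutely continuous, so $\|\mathsf Eh_0\|^2=\ip{h_0}{\mathsf Eh_0}=\ip{h_0}{\bar W_l}=0$ by \eqref{eq:orth}.

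Vectors $w=\sum_ip_i(S)(\delta\tilde W_i+\Xi_i)$ are dense in $\cK_\delta\ominus\cK$. They satisfy $\|w\|^2\ge\sum_i\int p_i^2d\tilde\mu$ and $|\ip hw|\le\delta K_1\sum_i\int|p_i|d\tilde\mu$. Since $h\perp\cK$, it follows that $\|\mathsf Eh\|\le\|P_{\cK_\delta}h\|\le KK_1\delta$.

Finally, approximate $h$ by $h'=p(S)W_l+\sum_ip_i(S)u_i$, and let $v$ be $(X,F)$-measurable with $\|v\|\le1$. Replacing $W_l$ by $(W_\delta)_l/\delta$ changes $v^\top h'$ by $O(T^{-1/2})$ in $L^2$, and makes it measurable with respect to $(X,F,W_\delta)$. Hence $\lim\EE(v^\top h')^2=\lim\EE(v^\top\mathsf Eh')^2\le\|\mathsf Eh'\|^2$. So $\|h\|_{(X,F)}\le KK_1\delta$, and we let $\delta\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:two}
The tuples $L-k(S)u$ and $\zeta-\psi(A)e$ are hidden from $(X,F)$.
\end{lemma}
\begin{proof}
By the definition of $k$, $L-k(S)u=(I-P_\cK)L=(I-P_\cK)(L-u)$. On $\cH_0$, the matrix $S_0$ acts as $S-\sum_iu_i\ip{u_i}{\cdot}$. So $\cK$ reduces $S_0$, and $S=S_0$ on $\cH_0\ominus\cK$. By independence, the spectral measure of $L-u$ under $S_0$ is at most $K\tilde\mu I$. Thus $L-k(S)u$ is absolutely continuous, and Lemma \ref{lem:reveal} applies.

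Since $\psi\,d\nu=I\,d\mu$, Lemma \ref{lem:measures} shows that $\psi(A)e$ is the projection of $\zeta$ onto the closed $A$-invariant subspace generated by $e$. The operator $Z^\top$ maps $\cK$ into this subspace and $\cK^\perp$ into its orthogonal complement. Hence $\zeta-\psi(A)e=-Z^\top(I-P_\cK)\Sigma^{-1}L$. The left side has spectral measure at most $(I+\Theta)\mu$. Since $Z^\top$ intertwines $S$ and $A$ and annihilates $\ker S$, the singular component of $(I-P_\cK)\Sigma^{-1}L$ contributes nothing. Lemma \ref{lem:reveal} applies again.
\end{proof}

\subsection{The Information Operator}
Define the operator $\cM=H(D)^{-1}+\psi(A)-I$ on $r$-tuples, and put $\zeta'=\zeta+(\mathbf H^{-1}-I)e$. Given $O$, the tuple $\zeta'$ is Gaussian with covariance of norm $O(1/T)$. It is uncorrelated with $Z$, and its cross-covariance with $e$ is $I/T$. In particular it is hidden from $X$. In $\cH$ we have
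\[
\cM e=\zeta'-(\zeta-\psi(A)e),
\]
so $\cM e$ is hidden from $X$ by Lemma \ref{lem:two}.

Write $(y,y')=\Tr\ip y{y'}$. Let $\cB$ be an $r\times r$ matrix of polynomials in $A$ and $D^{\pm1}$. Then $\cB e$ is a function of $(X,F)$, so Lemma \ref{lem:two} gives
\begin{equation}\label{eq:trace}
(\cM e,\cB e)=(\zeta',\cB e)=\lim T^{-1}\EE\Tr\cB=:\tau(\cB).
\end{equation}
The matrix $A$ is a bounded-rank perturbation of an orthogonally invariant matrix, so it is asymptotically free from $D$ \cite{CS}. Thus $\tau$ is the trace on $r\times r$ matrices over the free product of $L^\infty(\mu)$ and $L^\infty(d\omega)$, with $\tau(I)=r$. Identity \eqref{eq:trace} extends to products involving $H(D)^{-1}$ by uniform approximation. It extends to bounded Borel functions of $A$ one factor at a time, since bounded pointwise convergence implies strong convergence both on $\cH$ and in the free product.

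For a real polynomial $q$, \eqref{eq:trace} gives $\tau(q(\cM)^2\cM)=\|q(\cM)\cM e\|^2\ge0$. Hence $\cM\succeq0$ in the free product.

Fix $w\in\RR^r$. Let $k_0$ be a bounded row function within $\epsilon$ of $w^\top k$ in $L^2(x\,d\nu)$, and put $\mathcal J=Ak_0(A)^\top k_0(A)$. By Lemma \ref{lem:two}, $Lw$ differs from $y=Zk_0(A)(e-q(\cM)\cM e)$ by a vector hidden from $X$ and a vector of norm at most $\epsilon$. As $\hat U$ has a fixed number of columns, $\lim\EE\|\hat U^\top Lw\|^2\le(\|y\|+\epsilon)^2$. Using \eqref{eq:trace} twice,
\[
\|y\|^2=\int x\,k_0\,d\nu\,k_0^\top-\tau\big(\mathcal J\,[2q(\cM)-q(\cM)^2\cM]\big).
\]
Fix $\eta>0$ and let $q$ tend uniformly to $(x+\eta)^{-1}$ on the spectrum of $\cM$ in the free product. The limit of the bracket dominates $(\cM+\eta)^{-1}$. So $\|y\|^2$ may be replaced by $\int x\,k_0\,d\nu\,k_0^\top-\tau(\mathcal J(\cM+\eta)^{-1})$.

Apply (F2) to $\psi(A)$ and $H(D)^{-1}$, and let $z\to\eta-1$. The resolvent converges in norm to the positive invertible operator $(\cM+\eta)^{-1}$. So $\Omega_1$ and $\Omega_2$ converge to Hermitian matrices $\Gamma_\eta$ and $\Gamma'_\eta$, with $\psi+\Gamma_\eta$ and $H^{-1}+\Gamma_\eta'$ uniformly positive definite. The identities in (F2) become
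\begin{gather*}
\tau\big(\mathcal J(\cM+\eta)^{-1}\big)=\int x\,k_0(\psi+\Gamma_\eta)^{-1}k_0^\top d\mu,\\
\Gamma_\eta=\eta I+\PT(\Gamma'_\eta),\qquad\Gamma'_\eta=\eta I+\PC(\Gamma_\eta).
\end{gather*}
By Lemma \ref{lem:fixed}, $\Gamma_\eta$ is dominated by the $j$th iterate of this perturbed recursion from $KI$, for every $j$. Letting $\eta\downarrow0$ and then $j\to\infty$ shows that, for any $\epsilon'>0$, $\Gamma_\eta\preceq\Gamma_*+\epsilon'I$ when $\eta$ is small.

Now let $\epsilon'\downarrow0$ by monotone convergence. Then let $\epsilon\downarrow0$, which is justified because $0\preceq d\nu-(\psi+\Gamma_*)^{-1}d\mu\preceq d\nu$. We obtain
\[
\lim\EE\|\hat U^\top Lw\|^2\le w^\top R(\Gamma_*)w .
\]
Summing over the columns $w$ of $M^{-1/2}$ proves Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:upper}}
The assumptions are preserved by any sequence of rotations. By Theorem \ref{thm:lower}, it therefore suffices to bound the risk from above at $O=I$.

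We condition on $F$ and orthonormalize $e$. We work with $Z$, $\mu$ and its moments $\tau_j$ in place of their estimates, and write $\rho$ for the limit of $\hat\rho$. By \eqref{eq:white}, these replacements change each operator $\cT=a(D)b(A)$ by $o_p(1)$ in norm. The resolvent bound in Lemma \ref{lem:outer} shows that the spectral projectors used below also change by $o_p(1)$. Pairs with $a=0$ or $b=0$ contribute nothing and are ignored.

\subsection{Alternating Words}
Let $\Pi$ be the projection onto the span of $e$. A superscript $\circ$ denotes projection of a vector, or compression of an operator, to $e^\perp$. We may write $G=G'O$, where $O$ is now Haar distributed among the rotations of $\RR^T$ that fix $e$, and independent of $G'$. Then $Z=Z'O$, with $Z'$ a function of $(e,G')$.

We work on $e^\perp$. A \emph{time vector} is a bounded vector that depends only on $e$. A \emph{time letter} is a bounded matrix that depends only on $e$ and has trace $o(T)$. \emph{Spectral vectors} and \emph{spectral letters} have the forms $O^\top v$ and $O^\top BO$, where $v$ and $B$ are bounded functions of $(e,G')$ and $\Tr B=o_p(T)$. For example, $(D^je_i)^\circ$ and, for $j\ne0$, $(D^j)^\circ$ are of time type. The vectors $(A^je_i)^\circ$ and $(A^jZ^\top L_i)^\circ$ and the letters $(A^j-\tau_jI)^\circ$ are of spectral type. A \emph{word} is a fixed product of zero or more letters followed by a vector, with alternating types. Its type is that of its leftmost symbol.

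\begin{lemma}\label{lem:words}
The inner product of a time word and a spectral word is $o_p(1)$.
\end{lemma}
\begin{proof}
Given $(e,G')$, the inner product has the form $v'^\top w_n$. Here $w_1=O^{\pm1}v$ and $w_{j+1}=O^{\pm1}B_jw_j$, with alternating signs and $\Tr B_j=o(T)$. Reveal $O$ one multiplication at a time. After $j$ steps it is known between two subspaces of dimension at most $j$, and is Haar distributed between their orthogonal complements.

We claim that $w_j=\sigma_jg_j+o_p(1)$, where $\sigma_j$ is bounded and, given the past, $g_j$ is uniform on the unit sphere of the unexplored subspace. This holds for $j=1$. If it holds for $j$, then $B_jg_j$ is asymptotically orthogonal to the previously explored subspace, and also to $g_j$ because $\Tr B_j=o(T)$. So it holds for $j+1$. Finally $v'^\top g_n=o_p(1)$.
\end{proof}

Call a tuple $y=C^\top e+y^\circ$ \emph{admissible} if $C$ is bounded and, up to an arbitrarily small error, the members of $y^\circ$ are combinations of finitely many time words. The coefficients must be bounded but may be random. For admissible $y$ with $\Upsilon=\ip{y^\circ}{y^\circ}$, Lemmas \ref{lem:measures} and \ref{lem:words} give
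\begin{equation}\label{eq:rules}
\begin{aligned}
\ip{p(A)y}{y}&=\int p\,(C^\top d\nu\,C+\Upsilon d\mu)+o_p(1),\\
\ip{Zp(A)y}{L}&=C^\top\int p\,d\kappa+o_p(1).
\end{aligned}
\end{equation}
The tuple $(b(A)y)^\circ$ consists of spectral words, and $\cT y$ is again admissible. By Lemma \ref{lem:words}, the parameters $(B,\Upsilon')$ of $b(A)y$ and $(C_+,\Upsilon_+)$ of $\cT y$ are, up to $o_p(1)$,
\begin{equation}\label{eq:evol}
\begin{aligned}
B^\top&=\int b\,C^\top d\nu,&\Upsilon'&=\int b\,(C^\top d\nu\,C+\Upsilon d\mu)\,b^\top-B^\top B,\\
C_+^\top&=\int a\,B^\top H\,d\omega,\quad&\Upsilon_+&=\int a\,(B^\top HB+\Upsilon')\,a^*d\omega-C_+^\top C_+ .
\end{aligned}
\end{equation}
We abbreviate this as $C_+=\cL C$ and $\Upsilon_+=\cQ(C)+\cC\Upsilon$. The maps $\cL$ and $\cC$ are linear, and $\cQ$ is quadratic. The map $\cC\Upsilon=\int a(\int b\Upsilon b^\top d\mu)a^*d\omega$ has norm at most $\rho^2$.

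\subsection{The Outlying Invariant Subspace}
Write $a^\circ$ and $b^\circ$ for the compressions of $a(D)$ and $b(A)$. In this subsection constants may depend on $(a,b)$.

\begin{lemma}\label{lem:power}
For every $\varrho>\rho$ there is $K$ such that, with probability tending to one, $\|(a^\circ b^\circ)^n\|\le K\varrho^n$ for all $n$.
\end{lemma}
\begin{proof}
Rescale so that $\|\int aa^*d\omega\|=\|\int bb^\top d\mu\|=1$.

First consider an alternating product $w_1\cdots w_n$ of copies of $a$ and $b$ in the free product. We follow Haagerup's argument \cite{Haa}. In $L^2$ of the free product, let $P_j$ project onto the reduced words that begin in the algebra of $w_j$. Then $P_jP_{j+1}=0$. For any $w$ in that algebra, $P_j^\perp wP_j^\perp$ is the mean of $w$ times $P_j^\perp$. With $c_j=w_jP_j^\perp$ and $d_j=P_j^\perp w_j$, it follows that
\[
w_1\cdots w_n=d_1\cdots d_n+\sum_{j}c_1\cdots c_{j-1}(P_jw_j)d_{j+1}\cdots d_n .
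\]
Our normalization gives $\|d_j\|\le1$. Also, $\|c_1\cdots c_j\|^2$ is the norm of the $r\times r$ mean of $(w_1\cdots w_j)^*(w_1\cdots w_j)$. This is at most the trace of that mean, and hence at most $r$. So $\|w_1\cdots w_n\|\le Kn$.

Next, identify $e^\perp$ with $\RR^{T-r}$ by an isometry that differs from the coordinate inclusion by bounded rank, and let $\tilde D$ be the cyclic shift there. We have $A^\circ=\tilde G^\top\Sigma\tilde G/T$, where $\tilde G$ is a multiple of the off-diagonal block of a GOE matrix of order $N+T-r$. In the free model of (F3), the counterparts of $A^\circ$ and $\tilde D$ are free in their corner. Indeed, their mixed moments are the limits of those of matrix amplifications, in which the Wishart block is orthogonally invariant. Their laws tend to $\mu$ and $d\omega$. Apply (F3) to $w^*w$ for each of the $r^2$ blocks $w$ of a product. We conclude that every alternating product of $a(\tilde D)$ and $b(A^\circ)$ of fixed length $n$ has norm at most $Kn+o_p(1)$.

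Finally, $a^\circ-a(\tilde D)$ and $b^\circ-b(A^\circ)$ have bounded rank and norm. They are built from time vectors and spectral vectors, respectively. Expand $(a^\circ b^\circ)^n$ in these corrections. A term with two or more corrections is $o_p(1)$, by Lemma \ref{lem:words} applied between two consecutive ones. The remaining $2n+1$ terms have total norm at most $Kn^3+o_p(1)$. Choose one $n$ with $Kn^3<\varrho^n$ and use submultiplicativity.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $\varrho>\rho$ differ from the modulus of every eigenvalue of $\cL$. Let $\cP$ be the spectral projector of $\cT$ for $|\lambda|>\varrho$. With probability tending to one:
\begin{enumerate}
\item[(i)] $\|(\lambda-\cT)^{-1}\|\le K$ for all $|\lambda|=\varrho$.
\item[(ii)] The range of $\cP$ has bounded dimension, and its unit vectors are uniformly admissible.
\item[(iii)] For each $C$ in the spectral subspace of $\cL$ for $|\lambda|>\varrho$, the range of $\cP$ contains a tuple with parameters $C+o_p(1)$ and $\sum_{j\ge1}\cC^{j-1}\cQ(\cL^{-j}C)+o_p(1)$.
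\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $(\lambda-\cT)y=h$, and put $y'=b(A)y$. Then
\begin{align*}
y'^\circ&=(b(A)\Pi y)^\circ+b^\circ y^\circ,\\
y^\circ&=(\lambda-a^\circ b^\circ)^{-1}\big[h^\circ+(a(D)\Pi y')^\circ+a^\circ(b(A)\Pi y)^\circ\big].
\end{align*}
By Lemma \ref{lem:power}, applied with a smaller radius, the Neumann series converges uniformly on the circle. So, up to $O(\|h\|)$, $y^\circ$ is a sum of time words and $y'^\circ$ is a sum of spectral words. Their coefficients are of order $t=\|\Pi y\|+\|\Pi y'\|$. By Lemma \ref{lem:words}, both $\Pi b(A)y^\circ$ and $\Pi a(D)y'^\circ$ are $o_p(1)t+O(\|h\|)$.

Write $\Pi y=C^\top e$, and project the equations $y'=b(A)y$ and $\lambda y-a(D)y'=h$ onto $e$. The first gives $t\le K(\|C\|+\|h\|)$. The second then gives $(\lambda-\cL)C=o_p(1)\|C\|+O(\|h\|)$. Since $\lambda-\cL$ is invertible on the circle, $\|C\|\le K\|h\|$, and hence $\|y\|\le K\|h\|$.

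Integrating $\lambda^{\pm n}(\lambda-\cT)^{-1}$ over the circle now gives
\[
\|\cT^n(I-\cP)\|\le K\varrho^n,\qquad\|\cT^{-n}\cP\|\le K\varrho^{-n},
\]
where the inverse is taken on the range of $\cP$.

(ii) A unit vector in the range is $\cT^ny_n$ with $\|y_n\|\le K\varrho^{-n}$. Insert $I=\Pi+\Pi^\perp$ around every factor of $\cT^n$. The term without $\Pi$ is $(a^\circ b^\circ)^ny_n^\circ$, which is geometrically small in $n$. In every other term, consider the leftmost $\Pi$. It shows that the term lies in the span of $e$ and finitely many time words, with bounded coefficients. This proves admissibility. The dimension is bounded because every unit vector of the range is within $1/2$ of one space of bounded dimension.

(iii) Let $y=\cT^n((\cL^{-n}C)^\top e)$. By \eqref{eq:evol}, its parameters are $C$ and $\sum_{j\le n}\cC^{j-1}\cQ(\cL^{-j}C)$, up to $o_p(1)$. Also $\|(I-\cP)y\|\le K\varrho^n\|\cL^{-n}C\|$, which tends to zero with $n$. Let $n\to\infty$ slowly.
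\end{proof}

By (ii) with $\varrho\in(\rho,\rho+1/m)$, the list $Y=(y_1,\ldots,y_p)$ in Algorithm \ref{alg} has bounded length and is admissible.

\subsection{The Optimal Filters}
If $\Gamma_*=0$, then $\nu_{\rm s}=0$ by Lemma \ref{lem:fixed}. Then $\cR_*=r$ and there is nothing to prove. Otherwise write $\Gamma_*=CC^\top$ and $\Gamma'_*=BB^\top$ with $C$ and $B$ of full column rank. Since $\cV'=M\cV$, they have the same number $d$ of columns, and $C^\top B$ is invertible. The fixed point equations say that
\[
E:=(I+\Gamma_*+\Gamma'_*)^{-1}=\int(\psi+\Gamma_*)^{-1}d\mu=\int(H^{-1}+\Gamma'_*)^{-1}d\omega .
\]
Define the Wiener filter
\[
\Lambda=\varphi C(I+C^\top\varphi C)^{-1}=(\psi+\Gamma_*)^{-1}C\quad\mu\text{-a.e.},\qquad
\Lambda=\Lambda_{\rm s}:=B(C^\top B)^{-1}\quad\nu_{\rm s}\text{-a.e.}
\]
The matrix $\Lambda_{\rm s}C^\top$ is the identity on $\cV'$. By \eqref{eq:kernel}, $\cV'$ contains the ranges of $\nu_{\rm s}$ and of $(\varphi-I)C$. Hence $\varphi C=C+\Lambda_{\rm s}C^\top(\varphi-I)C$, which shows that $\Lambda$ is bounded. With $d\sigma=C^\top d\nu\,C+I\,d\mu$, checking the two parts of $\nu$ separately gives
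\begin{equation}\label{eq:wiener}
\Lambda\,d\sigma=d\nu\,C,\qquad\Lambda C^\top d\nu=d\nu-(\psi+\Gamma_*)^{-1}d\mu .
\end{equation}
Let $B^+$ and $C^+$ be the Moore--Penrose inverses, and set
\[
b_*=B^+(E^{-1}\Lambda-C),\qquad a_*=C^+\big(E^{-1}(H^{-1}+\Gamma_*')^{-1}B-B\big).
\]
Both are bounded and have mean zero. By \eqref{eq:wiener},
\begin{align*}
\int b_*C^\top d\nu&=B^+(E^{-1}-I-\Gamma_*)=B^\top,\\
\int b_*\,d\sigma\,b_*^\top&=B^+\big[(E^{-1}-\Gamma_*)^2-(E^{-1}-\Gamma_*)\big]B^{+\top}=B^\top B+I .
\end{align*}
So the first line of \eqref{eq:evol} maps $(C,I)$ to $(B,I)$. By the same calculation, the second line maps $(B,I)$ to $(C,I)$. That is, for the maps $\cL_*,\cQ_*,\cC_*$ of this pair,
\begin{equation}\label{eq:eigen}
\cL_*C=C,\qquad\cQ_*(C)+\cC_*I=I .
\end{equation}

The Cauchy--Schwarz inequality gives $\int b_*C^\top d\nu\,Cb_*^\top\succeq B^\top B$, so $\int b_*b_*^\top d\mu\preceq I$. Likewise $\int a_*a_*^*d\omega\preceq I$, and here the inequality is strict. Indeed, since $H\succ0$, equality in a direction $v$ forces $v^\top a_*B^\top$ to equal the constant $v^\top C^\top$. As $a_*$ has mean zero, $Cv=0$, and so $v=0$. Thus the radius $\rho_*$ of this pair is less than one, and the eigenvalue $1$ in \eqref{eq:eigen} is an outlier.

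Pad all $d$-dimensional objects with zeros to dimension $r$. Fix $\varrho\in(\rho_*,1)$ different from the modulus of every eigenvalue of $\cL_*$. Approximate $a_*$ in $L^2(d\omega)$ and $b_*$ in $L^2(\Tr\nu)$ by filters of the form used in Algorithm \ref{alg}, with dyadic coefficients. Since $\mu\le K\Tr\nu$, the quantities $\cL$, $\cQ$, $\cC$ and $\rho$ converge, and so does the spectral projector of $\cL$ for $|\lambda|>\varrho$.

Apply Lemma \ref{lem:outer}(iii) to the image of $C$ under this projector. The terms of the series there are bounded by $K(\rho/\varrho)^{2j}$, uniformly along the approximation. So the series tends to $\sum_j\cC_*^{j-1}\cQ_*(C)$, which equals $I$ by \eqref{eq:eigen}. Any fixed approximating pair belongs to the grid, and satisfies $\rho+1/m<\varrho$, for all large $m$. We have proved the following.

\begin{lemma}\label{lem:good}
Let $\epsilon>0$. For all large $m$, with probability tending to one, there is an admissible $d$-tuple $y$ with $\|\ip ey-C\|+\|\ip{y^\circ}{y^\circ}-I\|\le\epsilon$. Its members are combinations of $y_1,\ldots,y_p$ whose coefficient vectors have norms bounded independently of $m$.
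\end{lemma}

\subsection{The Final Regression}
The limit of $\hat q_j$ is $\partial(x^j)$. So \eqref{eq:stein} and \eqref{eq:rules} give
\[
J=V^\top L\ip eY+o_p(1).
\]
With $P_m=V(V^\top V+I/m)^{-1}V^\top$, the matrix decomposed by the algorithm is thus $P_mL\ip eY+o_p(1)$. Its leading term has rank at most $r$. Hence
\begin{equation}\label{eq:contain}
(I-\hat U_m\hat U_m^\top)P_mL\ip eY=o_p(1).
\end{equation}

Fix $w=Ct\in\cV$. Take $y$ from Lemma \ref{lem:good}, and put $l=L\ip ey\,t$, so that $\|l-Lw\|\le K\epsilon$. By \eqref{eq:contain}, $P_ml$ lies within $o_p(1)$ of the span of $\hat U_m$. Since $0\preceq P_m\preceq I$,
\[
\|\hat U_m^\top l\|^2+o_p(1)\ge2l^\top P_ml-\|P_ml\|^2\ge l^\top P_ml
=\max_\beta\Big\{2l^\top V\beta-\|V\beta\|^2-\frac{\|\beta\|^2}{m}\Big\}.
\]
Let $q$ be a fixed $1\times d$ row of polynomials. Each $\hat q_j$ is monic of degree $j-1$. So for large $m$ we have $\hat Zq(\hat A)y=V\beta$, with $\|\beta\|$ bounded independently of $m$. Use \eqref{eq:rules}, and let $T\to\infty$, $m\to\infty$ and $\epsilon\downarrow0$ in that order:
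\[
\liminf_m\liminf_T\EE\|\hat U_m^\top Lw\|^2\ge2\int q\,C^\top d\kappa\,w-\int x\,q\,d\sigma\,q^\top .
\]
Now let $q\to w^\top k\Lambda$ in $L^2(x\,d\sigma)$. By \eqref{eq:wiener} and the symmetry of $\kappa$, both integrals tend to $w^\top R(\Gamma_*)w$. This number is therefore a lower bound for the left side.

It remains to consider $w$ that is $M$-orthogonal to $\cV$, that is, $w\perp\cV'$. The map $\partial$ is onto the polynomials, so \eqref{eq:stein} and \eqref{eq:kernel} give $C^\top\kappa w=0$. Hence $w^\top R(\Gamma_*)w=\int w^\top k\Lambda C^\top d\kappa\,w=0$. Summing over an $M$-orthonormal basis of $\RR^r$ adapted to $\cV$, we obtain
\[
\liminf_m\liminf_T\EE\fro{\hat U_m^\top U}^2\ge\Tr\big(M^{-1}R(\Gamma_*)\big).
\]
This proves Theorem \ref{thm:upper}. \qed

\section{Proofs in Section \ref{sec:ex}}
\begin{proof}[Proof of Corollary \ref{cor:pca}]
The proof of Lemma \ref{lem:two} shows that $L-k(S)u$ is absolutely continuous with respect to $\tilde\mu$. So the singular part of the limiting spectral measure of $Lw$ under $S$ has mass $w^\top R(0)w$. The top $r$ eigenvalues of $S$ stay away from zero, and $\tilde\mu$ has no atoms on $(0,\infty)$. By weak convergence, the mass that $Lw$ places on these $r$ eigenvalues is at most $w^\top R(0)w+o_p(1)$. Summing over the columns of $M^{-1/2}$ gives the first claim.

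If $\cR_*<r$, then $\Gamma_*\neq0$ by Lemma \ref{lem:fixed}. So $\varphi-(\psi+\Gamma_*)^{-1}$ is positive semidefinite and nonzero $\mu$-a.e. At a point $x>0$ where $\mu$ has positive density, the boundary values satisfy
\[
\operatorname{Im}\Delta=\operatorname{Im}s\int|1+ts|^{-2}d\nu_0\succ0 .
\]
By \eqref{eq:stieltjes}, the density of $\kappa$ there is a positive multiple of $(I+\Delta)^{-1}(\operatorname{Im}\Delta)(I+\Delta^*)^{-1}$. Hence $k(x)$ is invertible. It follows that $R(\Gamma_*)-R(0)$ is positive semidefinite and nonzero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
The preceding proof shows that $\cR_*<1$ if and only if $\Gamma_*>0$. If $\nu_{\rm s}\ne0$, then $\Gamma_*>0$ by Lemma \ref{lem:fixed}, and the stated product is infinite.

Otherwise $\Phi=\PT\circ\PC$ satisfies $\Phi(0)=0$ and $\Phi'(0+)=\int(\varphi-1)^2d\mu\int(H-1)^2d\omega$. The function $\Phi$ is bounded, concave and real analytic on $(0,\infty)$. If $\Phi'(0+)>1$, it has a positive fixed point. If $\Phi'(0+)\le1$, a positive fixed point would make $\Phi$ the identity on an interval, and hence on $(0,\infty)$, which contradicts boundedness.
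\end{proof}

\end{document}
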